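# Uniqueness of the Stationary Fishing Rate in Age-Structured Fisheries: An Exact Criterion and Life-History Conditions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** This article asks when the discounted cohort fishery with Baranov catches and $n$ ages has a single steady state. Da Rocha and Gutiérrez (2009) obtained a unique solution of the stationary first order conditions by assuming that yield per recruit increases with fishing mortality and that stationary recruitment is decreasing and concave. We go beyond their theorem in three ways, all for the deterministic model. First, we find a necessary and sufficient condition for uniqueness under all nondecreasing convex costs and all stock-recruitment relationships whose elasticity is nonincreasing and stays in a given range below one. Their theorem follows, without its concavity assumption. Second, for nondecreasing relationships of this type, we replace the assumption on yield by conditions on life history, selection and marginal cost that allow growth overfishing and any discount factor. Third, with positive discounting, nondecreasing concave recruitment and any nondecreasing cost, the life-history condition alone implies that at most one positive steady state is optimal. We do not claim that stationary fishing always beats pulse fishing.

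## 1 Introduction

Fisheries agencies express long term advice as one number, a target fishing mortality. If this number is to come from a discounted age-structured model, the model should single it out. This cannot be taken for granted. Cohorts are distinct capital goods, and discounted models with several capital goods can have several steady states even when they are concave (see Brock (1973)). The cohort fishery is not concave.

Tahvonen (2009) proves that the steady state is a unique saddle point with two age classes, knife-edge selectivity and no stock-dependent cost. He treats more ages under conditions such as knife-edge selectivity and a low interest rate. His model allows a nonlinear utility of the catch, which ours does not. Da Rocha, Gutiérrez and Antelo (2012) find numerically that pulse fishing can outperform the stationary solution, so solving the first order conditions and being optimal must be kept apart. Yu, Wang and Liang (2026) give existence results and necessary conditions in continuous age. Huang, Pouzo and Rodríguez-Clare (2026) locate steady states through the roots of a scalar function, under monotonicity assumptions on the dynamic program.

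The closest work is Proposition 3 of Da Rocha and Gutiérrez (2009), henceforth DG. It is the strongest uniqueness theorem we know for this model with any number of ages and any discount factor. Besides a positive marginal profit at zero effort, it assumes that

- (DG1) yield per recruit increases with fishing mortality at every age;
- (DG2) stationary recruitment is decreasing and concave in fishing mortality.

DG state (DG1) for the sum over ages, but their proof uses it age by age. Example 1 below shows that the sum is not enough. The assumption is restrictive. In their hake application it requires a fishing rate below 0.074, whereas the stationary rates they report lie between 0.112 and 0.194.

We obtain three results. Proposition 1 characterizes uniqueness over whole classes of costs and recruitment functions, and contains the theorem of DG. Proposition 2, the main result, dispenses with (DG1) and with the concavity in (DG2). It assumes instead a nonincreasing recruitment elasticity, an ordering of the ages, a selection pattern that does not fall too fast, and a lower bound involving marginal cost and its slope. Proposition 3 shows that, for optimal steady states, the ordering suffices when recruitment is nondecreasing and concave and the cost is nondecreasing.

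Several tools are borrowed. Combining per-recruit curves with a recruitment function is standard (Sissenwine and Shepherd (1987)). So are sign-change arguments (Karlin (1968)), the comparison of roots (Milgrom and Roberts (1994)) and the identity behind policy improvement (Howard (1960)). De Lara, Gajardo and Ramírez (2009) exploit the monotonicity of these cohort dynamics to study viability.

Section 2 sets out the model and Section 3 the per-recruit curves. Section 4 contains the results and counterexamples. Section 5 checks the hypotheses on the hake data, and Section 6 concludes. Proofs are collected in the Appendix.

## 2 The Age-Structured Model

There are ages $a=1,\dots,n$. A fish of age $a$ has natural mortality $m_a$, selection coefficient $p_a$, landed value $v_a$ (price times weight) and spawning weight $s_a$ (maturity times weight). All are nonnegative, and $v_n>0$. The *fished ages*, those with $p_a>0$, are $a_0,\dots,n$. We assume that $s_a>0$ for some $a>a_0$.

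At fishing rate $F$, total mortality, survival and the fraction caught are
$$z_a=m_a+p_aF,\qquad q_a=e^{-z_a},\qquad y_a=p_aF\int_0^1e^{-z_a\tau}d\tau .$$
The last expression is Baranov's catch equation. Given a stock-recruitment (S-R) relationship $\Psi$, abundance follows
$$N_{a+1,t+1}=q_a(F_t)N_{a,t},\qquad N_{1,t+1}=\Psi(S_t),\qquad S_t=\sum_a s_aN_{a,t}.\tag{1}$$
We leave out the shocks of DG, which do not enter their stationary conditions.

### 2.1 Stationary Populations

Let $\phi_a=q_1\cdots q_{a-1}$, with $\phi_1=1$, and let $\sigma=\sum_a s_a\phi_a$ be spawning biomass per recruit. A stationary population is $N_a=R\phi_a$, where $R=\Psi(S)$ and $S=\sigma R$.

We consider rates in $I=[0,F_{pa}]$, where $F_{pa}>0$ is the precautionary rate. Throughout, each $F\in I$ has a stationary biomass $S(F)>0$ that is continuous and strictly decreasing in $F$.

We call $\Psi$ **regular** if, on the interval $S(I)$, it is $C^2$ and its elasticity $S\Psi'/\Psi$ is nonincreasing and less than one. We call it **compensatory** if this elasticity is also nonnegative. Write $\eta(F)$ for the elasticity at $S(F)$; it is nondecreasing in $F$.

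Constant recruitment, Beverton–Holt curves and Cushing curves $S^h$ with $0\le h<1$ are compensatory. Ricker and Shepherd curves are regular, and are compensatory when $S(I)$ lies on their rising limb.

## 3 Per-Recruit Reference Curves

Fix a discount factor $\beta\in(0,1]$. Cumulative selection and its discounted version are
$$P_a=\sum_{i<a}p_i,\qquad Q_a=\sum_{i<a}\beta^{a-i}p_i .$$
Let $\bar P$, $\bar Q$ and $\varepsilon$ be the means of $P_a$, $Q_a$ and $\beta^a$ under the spawning weights $s_a\phi_a/\sigma$. Then $0<\bar Q\le\bar P$ and $0<\varepsilon\le1$.

Since $\phi_a'=-P_a\phi_a$, we have $\sigma'/\sigma=-\bar P$, and the derivative of any such mean is minus its covariance with $P_a$. Hence $\bar P'\le0$ and $0\le\varepsilon'\le\bar P$. Differentiating $R=\Psi(\sigma R)$ gives
$$(1-\eta)R'/R=-\eta\bar P.\tag{2}$$

Revenue per recruit is $Y=\sum_a v_ay_a\phi_a$. We also need
$$M=\sum_a v_a\phi_a(y_a'-Q_ay_a),\qquad V=\sum_a\beta^av_ay_a\phi_a,\qquad T=V\bar Q,$$
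and, for $h<1$,
$$L(F,h)=M-\frac{h\,T}{1-h\varepsilon},\qquad \Phi_h(F)=\sigma^{h/(1-h)}L(F,h).$$

Here $M$ is marginal revenue per recruit net of the discounted loss to living cohorts. It equals $Y'$ when $\beta=1$. The second term of $L$ is the loss through future recruitment when the S-R elasticity is $h$. Note that $L$ is nonincreasing in $h$. None of these curves depends on $\Psi$ or on costs.

## 4 Optimal Management

For $\beta<1$ and a cost function $C$, the manager solves
$$\max_{F_t\ge0}\ \sum_{t\ge0}\beta^t\Big[\sum_av_ay_a(F_t)N_{a,t}-C(F_t)\Big]\quad\text{subject to (1) and } S_t\ge S(F_{pa}).\tag{3}$$
In Sections 4.1 and 4.2, $\Psi$ is regular and every cost is $C^2$, nondecreasing and convex.

When the constraint is slack, the stationary shadow prices satisfy
$$\lambda_a=v_ay_a+\theta s_a+\beta q_a\lambda_{a+1},\qquad\lambda_{n+1}=0,\tag{4}$$
where $\theta=\beta\Psi'\lambda_1$ is the price of spawning biomass. The first order condition for $F$ is
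$$R\sum_ag_a=C'(F),\qquad g_a=\phi_a\,(v_ay_a'-\beta p_aq_a\lambda_{a+1}).\tag{5}$$
The Appendix reduces these conditions to $G(F)=0$, where
$$G(F)=R(F)\,L(F,\eta(F))-C'(F).\tag{6}$$

A **stationary solution** is a root of $G$ in $I$, or the corner $0$ if $G(0)\le0$, or the corner $F_{pa}$ if $G(F_{pa})\ge0$. The corner inequalities are the sign conditions on the Kuhn–Tucker multipliers.

The definition also makes sense for $\beta=1$, where $G=(RY-C)'$. In that case a unique stationary solution maximizes sustainable profit on $I$. With unit prices and no costs it is $F_{msy}$, subject to the precautionary limit.

### 4.1 An Exact Criterion for Uniqueness

**Lemma 1.** *A stationary solution exists. It is unique if and only if, on $I$,*
$$F<\hat F\ \text{ and }\ G(\hat F)\ge0\quad\Longrightarrow\quad G(F)>0.\tag{7}$$
*If $\Psi$ is compensatory and the solution $F_{ss}$ is unique at $\beta$, then every solution at a larger discount factor is at most $F_{ss}$, with equality possible only at a corner. Its recruitment and spawning biomass are at least those of $F_{ss}$.*

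**Proof.** In the Appendix. ∎

The comparative statics in DG therefore follow once uniqueness is known. Say that a function $f$ on $I$ is **decreasing while nonnegative** if $F<\hat F$ and $f(\hat F)\ge0$ imply $f(F)>f(\hat F)$.

**Proposition 1.** *Fix the age parameters, $\beta$, $I$ and an interval $H\subset(-\infty,1)$. The following are equivalent.*

*a) The stationary solution is unique for every cost and every regular $\Psi$ with elasticities in $H$.*

*b) It is unique for every linear cost and every $\Psi(S)=S^h$ with $h\in H$.*

*c) For every $h\in H$, the curve $\Phi_h$ is decreasing while nonnegative.*

**Proof.** In the Appendix. ∎

Negative elasticities are allowed, so the criterion covers dome-shaped recruitment. For the compensatory class it is enough to inspect two curves.

**Corollary 1.** *Suppose that $M$ is decreasing while nonnegative and that $T/M+\varepsilon$ is strictly increasing where $M>0$. Then the stationary solution is unique for every cost and every compensatory $\Psi$. For $\beta=1$ these two conditions are also necessary.*

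**Corollary 2.** *If $y_n\phi_n$ is nondecreasing on $I$, the stationary solution is unique for every $\beta$, every cost and every compensatory $\Psi$.*

**Proof.** Both are proved in the Appendix. ∎

Corollary 2 and Lemma 1 contain the theorem of DG. Indeed, (DG1) includes the hypothesis on $y_n\phi_n$. Under (DG2), $-R'/R$ is nonnegative and nondecreasing. By (2) and $\bar P'\le0$, so is $\eta/(1-\eta)$, and hence $\Psi$ is compensatory. Their assumption on marginal profit only excludes the corner $F=0$.

### 4.2 Uniqueness under Growth Overfishing

We now allow yield per recruit to fall. For a fished age and rates $F<\hat F$, define
$$k_a=\frac{y_a(\hat F)-y_a(F)}{q_a(F)-q_a(\hat F)},\qquad j_a=y_a(F)+k_aq_a(F).$$
For $\hat F=F$ use the limit $k_a=y_a'/(p_aq_a)$. Thus $k_a>0$ is the extra catch per survivor given up. Both $k_a$ and $j_a$ equal one if $m_a=0$. For $\theta\ge0$ put
$$e_a=v_ak_a-\beta(v_{a+1}j_{a+1}+\theta s_{a+1})\quad(a_0\le a<n),\qquad e_n=v_nk_n .$$
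This is the gain from taking a fish now instead of letting it grow and spawn once more. The ordering condition is:

**(O)** For all $F\le\hat F$ in $I$ and all $\theta\ge0$, no positive $e_a$ is followed by a negative one at an older age.

In words, once waiting has stopped paying, it does not pay again later in life. The condition involves neither $\Psi$ nor $C$. It always holds with two fished ages. For any number of ages it follows from finitely many inequalities on the data.

**Lemma 2.** *Let $m_a=m$ and $v_a>0$ at the fished ages. Put $\nu=m/(1-e^{-m})-1$, with $\nu=0$ if $m=0$, and $K(z)=1+m(e^z-1-z)/z^2$. Then (O) holds if there is an age $c\ge a_0$ such that*

*i) for $a_0\le a<c$, $\quad\beta v_{a+1}/v_a\ge(1+\nu)K(m+p_aF_{pa})$;*

*ii) for $c<a<n$,*
$$p_{a-1}\le p_a\le p_{a+1},\qquad\frac{s_{a+1}}{v_a}\le\frac{s_a}{v_{a-1}},\qquad\frac{v_{a+1}}{v_a}\Big(\frac{p_{a+1}}{p_a}\Big)^{\nu}\le\frac{v_a}{v_{a-1}} .$$

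**Proof.** In the Appendix. ∎

So it suffices that young fish gain value quickly and that growth slows among older fish. The main result uses two more conditions.

**(S)** $\beta p_a>(1-\beta)Q_a$ at every fished age.

**(C)** For each $F\in I$ there is an age $b<n$ such that
$$C''(F)+p_b\Big[C'(F)-\sum_{a<b}p_av_aN_a(F)\Big]\ \ge\ \frac16\sum_am_ap_a^2v_aN_a(F).$$

Condition (S) holds for every nondecreasing selection pattern, and for every pattern when $\beta=1$. Condition (C) holds automatically if $m_a=0$ at the fished ages. For compensatory $\Psi$ it is enough to check it with the unfished population in place of $N(F)$.

**Proposition 2.** *Let $\beta\in(0,1]$ and let $\Psi$ be compensatory. Under (O), (S) and (C):*

*a) There is exactly one stationary solution, and $G'<0$ at any root of $G$.*

*b) At any larger discount factor, stationary fishing mortality is no higher, and recruitment and spawning biomass are no lower. Fishing mortality is strictly lower if the solution in a) is interior.*

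**Proof.** In the Appendix. ∎

Heavier fishing removes proportionally more old fish, and under (O) these are the fish worth catching. Marginal profit should therefore fall. Two forces act against this. One is the feedback through recruitment, which the proof shows to be dominated at every discount factor. The other is that fish caught earlier in the year escape natural death, and (C) offsets it.

**Corollary 3.** *Suppose that over the fished ages $p_a=1$, $m_a=m$, $v_a$ is positive and log-concave, and $s_a/v_a$ is nonincreasing. Then (O) and (S) hold for all $\beta$ and $F_{pa}$. For compensatory $\Psi$, the stationary solution is unique whenever*
$$C'(F)+C''(F)\ge\frac m6\sum_{a\ge a_0}v_aN_a(F)\quad\text{on } I.$$

**Proof.** Use Lemma 2 with $c=a_0$ and Proposition 2 with $b=a_0$. ∎

The life-history assumptions cover knife-edge fishing of mature fish with von Bertalanffy growth and a constant price.

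### 4.3 Optimal Steady States

Call $F\in I$ an **optimal steady state** if the constant path $F$ solves (3) from the population $N(F)$. Call it **time consistent** if, from $N(F)$, no other constant rate in $I$ gives a higher present value.

**Proposition 3.** *Let $\beta<1$ and assume (O). Let $\Psi$ be nondecreasing and concave on $S(I)$, and let $C$ be any nondecreasing function. Then:*

*a) Every optimal steady state is time consistent.*

*b) At most one rate is time consistent, so there is at most one optimal steady state in $I$.*

*c) If $F$ is time consistent at $\beta$ and $\hat F$ is time consistent at $\hat\beta\in[\beta,1)$, then $\hat F\le F$.*

**Proof.** In the Appendix. ∎

Conditions (S) and (C) are not needed, nor is smoothness or convexity of the cost. The result covers pure yield maximization, set-up costs and hockey-stick recruitment. It does not assert that an optimal steady state exists.

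### 4.4 The Role of the Hypotheses

In these examples $p_a=1$, only the last age spawns, $s_n=1$, and $F_{pa}$ is large. Recruitment equals one unless stated otherwise.

**Example 1: (O) cannot be dropped from Proposition 2.** Take $m=0$, $v=(1,0,5/2)$, $\beta=1$ and $C=0.06F$. Then $Y'=q-5q^2+7.5q^3>0$. At $q=1,\ 0.3,\ 0.15,\ 0.05$, the signs of $G=Y'-0.06$ are $+,-,+,-$, so there are three roots.

These signs persist for $\beta$ near one and $\Psi=S/(S+\delta)$ with $\delta$ small. Then $R=1-\delta e^{2F}$ satisfies (DG2). So an increasing total yield per recruit would not suffice in the theorem of DG.

**Example 2: neither can (C) nor $\Psi'\ge0$.** Take $n=2$ and $C=0$, so that (O) and (S) hold.

If $m>0$, then $G=v_1y'+v_2q(y'-\beta y)$. This is positive at $F=0$. It is positive for large $F$, because $y'\sim m/F^2$ while $q$ decays exponentially. It is negative in between if $v_2/v_1$ is large.

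If instead $m=0$, then (C) holds. Take $v=(1,3)$, $\beta=1$ and $\Psi=S^{-1/9}$. Then
$$G/R=6q^2-2q+(1-q)(1+3q)/10,$$
which is positive at $q=1$, negative at $q=1/6$ and positive near $q=0$.

**Example 3: (O) cannot be dropped from Proposition 3.** Take $m=0$, $v=(1,0,1)$ and $\beta=1/2$. Let $C$ equal $0$ on $[0,\ln10]$, $0.0772$ on $(\ln10,\ln50]$ and $3$ beyond. With $x_t=e^{-F_t}$, revenue is $(1-x_t)(1+x_{t-1}x_{t-2})\le2$, so rates above $\ln 50$ are dominated. Discounted revenue increases in each $F_t$, since $\beta+\beta^2<1$. Hence only $x_t\in\{0.1,0.02\}$ need be considered. There, profit is a constant plus
$$(1-x_t)x_{t-1}x_{t-2}-0.035x_t .$$

Start from the stationary population of either level $x$. Write $x_t=x+\delta u_t$, with $u_t\in\{0,1\}$, $u_{-1}=u_{-2}=0$, and $\delta=\pm0.08$ pointing to the other level. The terms of profit that are nonlinear in $u$ add up to
$$\delta^2\big[(1-x_t)u_{t-1}u_{t-2}-xu_t(u_{t-1}+u_{t-2})\big]\le\delta^2u_{t-2}.$$
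The gain from any deviation is therefore at most
$$\big[\delta(0.75x-1.75x^2-0.035)+\delta^2/4\big]\sum_t\beta^tu_t .$$
The bracket is $-0.0002$ at $x=0.1$ and $-0.000056$ at $x=0.02$. Both steady states are optimal.

## 5 Application to Northern Hake

We use Tables 2 and 3 of DG, where ages run from 0 to 10 and age 0 is not fished. Those tables do not list natural mortality, so we assume $m=0.2$. We take $F_{pa}\le0.37$ and $\beta\ge0.94$.

| Age | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8–10 |
|---|---|---|---|---|---|---|---|---|
| $p_a$ | 0.06 | 0.54 | 1.15 | 1.03 | 1.52 | 2.09 | 2.43 | 2.43 |
| $v_a$ (euros) | 0.381 | 0.752 | 1.309 | 2.730 | 5.116 | 8.366 | 11.383 | 18.546 |

Assumption (DG1) requires $FP_n<1$. Here $P_n=13.68$, which gives the bound quoted in the Introduction. Our conditions hold on all of $I$.

For (O), use Lemma 2 with $c$ equal to age 8. Part ii) holds because the last three ages have identical parameters. In part i) every growth factor is at least 1.36, while $(1+\nu)K(1.1)<1.27<0.94\times1.36$.

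Condition (S) holds because $Q_a\le\beta P_a$ and $P_a<6p_a$ at every fished age.

For (C), use the linear cost of the profit objective, $C'=776{,}784$ thousand euros, and let $b$ be age 3. Unfished survival rates give
$$\sum_{a<b}p_av_aN_a\le0.3R,\qquad\frac m6\sum_ap_a^2v_aN_a\le3R,$$
with $R$ in thousands. So (C) holds if recruitment does not exceed 260 million fish. The initial recruitment in DG is 186 million.

The stationary solution for profits is thus unique for every compensatory S-R relationship within that bound. For $\beta<1$, Proposition 3 applies to revenue, value added and profit, with any nondecreasing concave $\Psi$. The Shepherd curve fitted by DG is dome-shaped, however. Beyond its peak only Proposition 1 applies, and we have not checked its criterion there.

## 6 Conclusions

A unique stationary fishing rate does not require light exploitation. Uniqueness over a class of regular S-R relationships and convex costs is decided by power recruitment and linear costs. For compensatory recruitment it follows from an ordering of the ages together with (S) and (C). With positive discounting, nondecreasing concave recruitment and nondecreasing costs, the ordering alone excludes a second positive optimal steady state, even when the first order conditions have several solutions. Life-history conditions for the falling limb of the S-R curve remain to be found. Example 2 shows that they must be stronger than ours.

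## A Appendix

We use repeatedly the identities
$$y_a=1-q_a-m_a\int_0^1q_a^{\tau}d\tau,\qquad y_a''+p_ay_a'=m_ap_a^2\int_0^1\tau(1-\tau)q_a^\tau d\tau\le\frac{m_ap_a^2}{6},\tag{8}$$
and the bounds $0<y_a'\le p_a$ at fished ages. We also use summation by parts: if $\Gamma_a=\sum_{i\ge a}g_i$ and $w_0=0$, then
$$\sum_a w_ag_a=\sum_a(w_a-w_{a-1})\Gamma_a .$$

### Obtaining Condition (6)

Iterating (4) gives
$$\beta^a\phi_a\lambda_a=\sum_{i\ge a}\beta^i\phi_i(v_iy_i+\theta s_i).\tag{9}$$
Substituting in (5) and exchanging sums yields $\sum_a g_a=M-\theta\sigma\bar Q$.

If the elasticity is $h$, then $\Psi'=h/\sigma$ and $\theta\sigma=h\beta\lambda_1$. Equation (9) at $a=1$ reads $\beta\lambda_1=V+\theta\sigma\varepsilon$. Therefore
$$\beta\lambda_1=\frac V{1-h\varepsilon},\qquad\sum_ag_a=L(F,h).\tag{10}$$

### Proof of Lemma 1

By continuity, $G(F)\le0$ gives a solution in $[0,F]$, and $G(F)\ge0$ gives one in $[F,F_{pa}]$. So a solution exists, and there are two if (7) fails. Conversely, two solutions $F<\hat F$ satisfy $G(F)\le0\le G(\hat F)$, contrary to (7).

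For $F>0$, $M$ is strictly decreasing in $\beta$, while $T$ and $\varepsilon$ are nondecreasing. If $\eta\ge0$, then $G(F)$ is strictly decreasing in $\beta$. A solution $\hat F>0$ at a larger discount factor therefore has $G(\hat F)>0$ at $\beta$. Hence $F_{ss}\ge\hat F$, with equality only if $\hat F=F_{pa}$. The case $\hat F=0$ is immediate. Finally, $R$ and $S$ are nonincreasing in $F$. ∎

### Proof of Proposition 1

Clearly a) implies b).

Suppose c) fails, so that $\Phi_h(\hat F)\ge\max\{0,\Phi_h(F)\}$ for some $h\in H$ and $F<\hat F$. Take $\Psi=S^h$, for which $R=\sigma^{h/(1-h)}$, and the constant marginal cost $\Phi_h(\hat F)$. Then $G=\Phi_h-\Phi_h(\hat F)$ violates (7), so b) fails.

Now assume c), and let $F<\hat F$ with $G(\hat F)\ge0$. Put
$$h=\frac{\ln R(F)-\ln R(\hat F)}{\ln S(F)-\ln S(\hat F)} .$$
By the mean value theorem, $\eta(F)\le h\le\eta(\hat F)$, so $h\in H$. Since $S=\sigma R$, there is $A>0$ with $R=A\sigma^{h/(1-h)}$ at both rates. Because $L$ is nonincreasing in $h$, we have $A\Phi_h(\hat F)\ge G(\hat F)+C'(\hat F)\ge0$. Hence
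$$G(F)\ge A\Phi_h(F)-C'(F)>A\Phi_h(\hat F)-C'(\hat F)\ge0 .$$
This is (7). ∎

### Proof of Corollary 1

Write $E=T/M+\varepsilon$. Where $M>0$,
$$\Phi_h=M\cdot(1-hE)\cdot\frac{\sigma^{h/(1-h)}}{1-h\varepsilon}.$$
For $0\le h<1$ the last factor is nonincreasing, because $\varepsilon'\le\bar P$ and its logarithmic derivative is
$$-\frac{h\bar P}{1-h}+\frac{h\varepsilon'}{1-h\varepsilon}\le0 .$$

For $h=0$, condition c) is the hypothesis on $M$. Let $h>0$, $F<\hat F$ and $\Phi_h(\hat F)\ge0$. Since $T(\hat F)>0$, we get $M(\hat F)>0$. Thus $M(F)>M(\hat F)$ and $1-hE(F)>1-hE(\hat F)\ge0$. It follows that $\Phi_h(F)>\Phi_h(\hat F)$.

Conversely, let $\beta=1$ and assume c) for $H=[0,1)$. Taking $h=0$ gives the condition on $M$. If $F<\hat F$ and $M(\hat F)>0$, take $h=1/E(\hat F)\in(0,1)$. Then $\Phi_h(\hat F)=0$, so $\Phi_h(F)>0$. This means $E(F)<E(\hat F)$. ∎

### Proof of Corollary 2

Since $\varepsilon'\ge0$, it suffices to show, for $F>0$, that $M'<0$ and that $(T/M)'>0$ where $M>0$.

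Let $\mu$ be the measure on pairs $(a,\tau)$, $0\le\tau\le1$, with density $p_av_a\phi_ae^{-z_a\tau}$. Put $X=P_a+p_a\tau$, $Z=Q_a+p_a\tau$ and $x=1/F-P_n$. The density has logarithmic derivative $-X$ in $F$, and
$$V=F\!\int\beta^ad\mu,\qquad M=\int(1-FZ)\,d\mu,\qquad-M'=\int\big[X+Z(1-FX)\big]d\mu .$$

At age $n$, let $f$ be the probability density on $[0,1]$ proportional to $e^{-z_n\tau}$, with mean $\bar\tau$. Put $u=p_n\tau$ and $\bar u=p_n\bar\tau$. The hypothesis $(y_n\phi_n)'\ge0$ says that $x\ge\bar u>0$. Integration by parts gives
$$z_n\operatorname{Var}\tau=\bar\tau-(1-\bar\tau)f(1)<\bar\tau,$$
so $F\operatorname{Var}u<\bar u$. The mean of $Z(1-FX)$ at age $n$ is therefore
$$F(Q_n+\bar u)(x-\bar u)-F\operatorname{Var}u>-\bar u .$$
At younger ages $X\le P_n<1/F$, so $Z(1-FX)\ge0$. Consequently
$$M'<0,\qquad J:=\int\big[x+Z(1-FX)\big]d\mu>0 .$$

Let $\bar X$ be the $\mu$-mean of $X$. Since $X$ and $\beta^a$ are oppositely ordered, Chebyshev's inequality gives $V'/V\ge1/F-\bar X$. Also $\bar Q'/\bar Q\ge-P_n$. Thus, where $M>0$,
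$$M\,\big(\ln (T/M)\big)'\ge-M'+M(x-\bar X)=J+F(\bar X-x)\int Z\,d\mu .$$
The middle expression is positive if $x\ge\bar X$, and the last one is positive otherwise. ∎

### Proof of Lemma 2

By (8), $y$ is a decreasing convex function of $q$, and $-k$ is the slope of a chord. Raising $p$ moves both ends of the chord weakly to the left. So $k$ is nondecreasing in $p$, and
$$k_a\le1+m\int_0^1\tau e^{z(1-\tau)}d\tau=K(z),\qquad z=m+p_aF_{pa}.$$

Next let $F<\hat F$; the bounds for $F=\hat F$ follow by continuity. With $x=p(\hat F-F)$, (8) gives
$$j=1-m\int_0^1e^{-m\tau}\zeta\,d\tau,\qquad\zeta=e^{-\tau pF}\,\frac{e^{(1-\tau)x}-1}{e^x-1}.$$
As $p\to0$, $\zeta\to1-\tau$ and $j\to j_0:=1/(1+\nu)$.

The function $\omega(x)=x/(1-e^{-x})$ has derivative in $[1/2,1]$ for $x\ge0$. Hence
$$-p\,\partial_p\ln\zeta=\tau pF+\omega(x)-\omega((1-\tau)x)\in[r/2,\,r],\qquad r=\tau p\hat F .$$
It follows that $\zeta\le(1-\tau)e^{-r/2}$ and
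$$0\le-p\,\partial_p\zeta\le(1-\tau)re^{-r/2}\le1-\tau .$$
Integrating over $\tau$ gives $j\ge j_0$ and $0\le p\,\partial_pj\le1-j_0$. The elasticity of $j$ in $p$ thus lies in $[0,\nu]$.

Now i) gives $e_a\le0$ for $a<c$. For $c<a<n$, ii) gives $k_a\ge k_{a-1}$ and $j_{a+1}\le j_a(p_{a+1}/p_a)^\nu$. Therefore
$$\frac{v_{a+1}j_{a+1}+\theta s_{a+1}}{v_ak_a}\le\frac{v_aj_a+\theta s_a}{v_{a-1}k_{a-1}} .$$
So $e_a/(v_ak_a)$ is nondecreasing for $c\le a<n$. Since $e_n>0$, (O) follows. ∎

### A Consequence of the Ordering

**Lemma 3.** *Assume (O). Let $F\le\hat F$ in $I$, let $\lambda$ solve (4) at $F$ with some $\theta\ge0$, and put $D_a=v_ak_a-\beta\lambda_{a+1}$. Then $D_n>0$. Moreover, if $\alpha_a>0$ and $\sum_{a\ge a_0}\alpha_aD_a\ge0$, then $\sum_{i\ge a}\alpha_iD_i\ge0$ for every fished age $a$.*

**Proof.** By (4), $D_n=e_n>0$ and $D_a=e_a+\beta q_{a+1}D_{a+1}$. If all $D_a$ are positive there is nothing to prove. Otherwise let $c$ be the oldest age with $D_c\le0$. Then $e_c<0$, so (O) gives $e_a\le0$ for all $a\le c$. The recursion gives $D_a\le0$ at these ages. A tail starting after $c$ has positive terms, and any other tail is at least the full sum. ∎

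### Proof of Proposition 2

It suffices to show that $G'<0$ at every root. This implies (7), and Lemma 1 gives the rest.

Fix a root $F$ and put $h=\eta(F)\in[0,1)$. Then $L=C'/R\ge0$, and $\theta$ and all $\lambda_a$ are nonnegative. At unfished ages $g_a=0$. At fished ages $g_a=p_aq_a\phi_aD_a$, with $\hat F=F$. By Lemma 3, the tails $\Gamma_a=\sum_{i\ge a}g_i$ are nonnegative and $\Gamma_n>0$.

*Step 1: the derivative of $L$.* First hold $\theta$ fixed. Differentiating (4) gives
$$\phi_a\,\partial_F\lambda_a=\sum_{i\ge a}\beta^{i-a}g_i .$$
Differentiating $g_a$ gives
$$\partial_Fg_a=v_a\phi_a(y_a''+p_ay_a')-(P_a+p_a)g_a-p_a\sum_{i>a}\beta^{i-a}g_i .$$
Summed over $a$, the last terms contribute $-\sum_a Q_ag_a$.

Now let $\theta=h\beta\lambda_1/\sigma$ vary with $F$, keeping $h$ fixed. Since $(\beta\lambda_1)'=\sum_a\beta^ag_a+\theta'\sigma\varepsilon$, we obtain
$$\theta'\sigma\bar Q=\kappa\Big(\beta\lambda_1\bar P+\sum_a\beta^ag_a\Big),\qquad\kappa=\frac{h\bar Q}{1-h\varepsilon}.$$
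Put $B=\sum_av_a\phi_a(y_a''+p_ay_a')$, $w_a=p_a+Q_a$ and $U_a=P_a+\kappa\beta^a$. Because $\sum_a g_a=M-\theta\sigma\bar Q$,
$$\partial_FL(F,h)=B-\sum_aw_ag_a-\Big[\sum_aU_ag_a+\kappa\beta\lambda_1\bar P\Big].\tag{11}$$

*Step 2: the bracket in (11) is nonnegative.* If $U$ is nondecreasing, this follows from summation by parts. Otherwise let $c$ be the oldest age with $U_c<U_{c-1}$. Then $p_{c-1}<\kappa(1-\beta)\beta^{c-1}$, so $\kappa>0$ and $\beta<1$.

Since $Q_{a+1}=\beta(Q_a+p_a)$, condition (S) makes $Q$ nondecreasing. It also gives $Q_c\le\beta p_{c-1}/(1-\beta)<\kappa\beta^c$, that is,
$$\sum_{l<c}\beta^{-l}p_l<\kappa .$$
For $a\le i\le c$ we have
$$\beta^aP_a\le Q_a\le Q_i=\beta^i\sum_{l<i}\beta^{-l}p_l,\qquad P_c-P_i\le\beta^i\sum_{i\le l<c}\beta^{-l}p_l .$$
Combining these bounds,
$$P_a+P_c-P_i\le\kappa\beta^{i-a}.\tag{12}$$
In particular $P_c\le\kappa$.

Let $\tilde U_a=\min_{a\le i\le n}U_i$, and write $U_a=\tilde U_a+\kappa\beta^a\chi_a$. Then $\chi_a\ge0$, and $\chi_a=0$ for $a\ge c$. For $a<c$ the minimum is attained at some $i\in[a,c]$, and (12) gives
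$$\kappa(1-\chi_a)=\kappa\beta^{i-a}+\beta^{-a}(P_i-P_a)\ge P_c .$$
Thus $0\le\chi_a\le1-P_c/\kappa$ at every age.

Let $\pi_a=\sum_{i>a}s_i\phi_i/\sigma$, so that $\sum_a p_a\pi_a=\bar P$. By (5), (9) and (10),
$$-\beta^ag_a\le p_a\beta^{a+1}\phi_{a+1}\lambda_{a+1}\le p_a(V+\theta\sigma\pi_a)\le\beta\lambda_1p_a(1-h\varepsilon+\pi_a).$$
The sequence $\tilde U$ is nonnegative and nondecreasing, so $\sum_a\tilde U_ag_a\ge0$. Hence
$$-\sum_aU_ag_a\le\kappa\beta\lambda_1\sum_{a<c}p_a\chi_a(1-h\varepsilon+\pi_a)\le\kappa\beta\lambda_1\Big[(1-h\varepsilon)P_c+\Big(1-\frac{P_c}\kappa\Big)\bar P\Big].$$
The last bracket is at most $\bar P$, because $\kappa(1-h\varepsilon)=h\bar Q\le\bar P$. This proves the claim.

*Step 3: the remaining terms.* Since $w_a-w_{a-1}=[\beta p_a-(1-\beta)Q_a]/\beta$, condition (S) makes $w$ nondecreasing, with $w_n>w_{n-1}$. Take $b$ from (C). As $g_i\le p_iv_i\phi_i$, every $a\le b$ has
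$$\Gamma_a\ge\max\Big\{0,\ L-\sum_{i<b}p_iv_i\phi_i\Big\}.$$
Summation by parts, with $w_b\ge p_b$, $b<n$ and $\Gamma_n>0$, gives
$$\sum_aw_ag_a>p_b\Big(L-\sum_{i<b}p_iv_i\phi_i\Big).$$

Finally,
$$G'=R'L+R\,\eta'\,\partial_hL+R\,\partial_FL-C'',$$
and the first two terms are nonpositive. Using (8), (11), $RL=C'$ and (C),
$$G'<\frac16\sum_am_ap_a^2v_aN_a-p_b\Big(C'-\sum_{a<b}p_av_aN_a\Big)-C''\le0 .\qquad∎$$

### Proof of Proposition 3

Let $W(F,x)$ be $1-\beta$ times the present value of the constant rate $x$ from the population $N(F)$. Fix $F<\hat F$ in $I$, and mark stationary quantities at $\hat F$ with a hat. The key implication is
$$W(\hat F,F)\le W(\hat F,\hat F)\quad\Longrightarrow\quad W(F,\hat F)>W(F,F).\tag{13}$$

*Step 1: monotone transitions.* We have $\hat N\le N$ componentwise. Between these populations, the map (1) is nondecreasing in abundance and nonincreasing in the fishing rate. So the order interval $[\hat N,N]$ is invariant under both rates. The path from $N$ under $\hat F$ is nonincreasing in time, and the path from $\hat N$ under $F$ is nondecreasing. Both keep $S_t$ in $[\hat S,S]$ and are therefore feasible in (3). This proves a).

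*Step 2: reduction to affine recruitment.* Replace $\Psi$ on $[\hat S,S]$ by its chord, with intercept $r_0$ and slope $\psi\ge0$. The two stationary populations and their profits do not change. By concavity and induction, the two transition paths can only fall, so $W(\hat F,F)$ and $W(F,\hat F)$ can only fall. It is therefore enough to prove (13) for the chord, to which Step 1 also applies.

Since $R/S<\hat R/\hat S$, we have $\psi\sigma(F)<1$. By (10), system (4) at $F$ with $\theta=\beta\psi\lambda_1$ has a nonnegative solution. The present value of the constant rate $F$ from a population $X$ is
$$u(X)=\lambda\cdot X+\frac{\beta\lambda_1r_0-C(F)}{1-\beta},$$
as substitution in its one-period recursion shows.

Using $\hat F$ for one period and $F$ afterwards changes this value by $d\cdot X-\Delta$. Here $\Delta=C(\hat F)-C(F)\ge0$, $d_a=(q_a-\hat q_a)D_a$ at fished ages, and $d_a=0$ otherwise. Let $X_t$ be the path from $N$ under $\hat F$. Telescoping gives
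$$W(\hat F,\hat F)-W(\hat F,F)=d\cdot\hat N-\Delta,$$
$$W(F,\hat F)-W(F,F)=(1-\beta)\sum_t\beta^t(d\cdot X_t-\Delta).$$

*Step 3: comparison of the two gains.* Put $\xi_{a,t}=X_{a,t}/\hat N_a\ge1$. Initially
$$\xi_{a,0}=(R/\hat R)\,e^{(\hat F-F)P_a},$$
which is nondecreasing in $a$, with $\xi_{n,0}>\xi_{n-1,0}$. Moreover $\xi_{a+1,t+1}=\xi_{a,t}$, and $\xi_{1,t+1}\le\xi_{1,t}$ by Step 1. By induction, $\xi_{a,t}$ is nondecreasing in $a$ at every date.

Suppose that $d\cdot\hat N\ge\Delta$. By Lemma 3, all tails of the sequence $d_a\hat N_a$ are nonnegative, and the last is positive. Summation by parts with weights $\xi_{a,t}$ gives $d\cdot X_t\ge d\cdot\hat N$, strictly at $t=0$. This proves (13).

*Step 4: conclusion.* Return to the original $\Psi$. Suppose that $F<\hat F$ are time consistent at $\beta$ and $\hat\beta\ge\beta$, respectively. Along the path from $\hat N$ under $F$, profits $\Pi_t$ are nondecreasing by Step 1. Hence
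$$W(\hat F,F)=\Pi_0+\sum_{t\ge1}\beta^t(\Pi_t-\Pi_{t-1})$$
is nondecreasing in the discount factor, while $W(\hat F,\hat F)$ does not depend on it. The premise of (13) holds at $\hat\beta$, so it also holds at $\beta$. Its conclusion contradicts the time consistency of $F$. This proves c), and taking $\hat\beta=\beta$ proves b). ∎
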